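# SELECTIVITY IN EVERY GEOMETRY FORCES A SLIDING THRESHOLD: A CONVERSE TO THE BCM THEORY FOR A LINEAR NEURON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bienenstock, Cooper and Munro (BCM) postulated a synaptic rule and deduced stimulus selectivity from it. Here the rule is deduced from the selectivity. We study the averaged dynamics of a linear neuron with at least six synapses. Its update is an arbitrary smooth function of all weights, all inputs and one running average of postsynaptic activity. We make two demands on every environment of linearly independent patterns, with any probabilities. Maximally selective tuning curves, of a height independent of the geometry, must be stable; and no open set of initial states may settle on a response to two patterns.

The update is then forced to be a linear function of the input multiplied by a scalar that changes from depression to potentiation at a threshold. This holds up to a term of zero mean, for nonnegative responses, at almost every value the average takes in selective states. The threshold must slide faster than the activity it tracks. For local rules independent of the weights one recovers the BCM equation itself. Strict forms of the local conditions are also sufficient.

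For local rules, homosynaptic depression and its dependence on past activity remain necessary when inputs are positive and any finite number of averages is allowed. Finally, for linear responses, we prove a general form of the BCM claim that competition between afferents fails on certain closely packed patterns.

## I. INTRODUCTION

A sensory neuron can come to respond to one stimulus while ignoring others that drive nearly the same afferent fibers. Bienenstock, Cooper and Munro (1981, 1982) explained this by three postulates:

1. The change of a synapse is its presynaptic activity multiplied by a function of the postsynaptic response.
2. That function is negative for weak responses and positive above a modification threshold.
3. The threshold rises with average postsynaptic activity, faster than in proportion.

Homosynaptic depression and a threshold that depends on experience were later observed (Dudek and Bear, 1992; Kirkwood et al., 1996). Other forms of competition and homeostasis have also been proposed or observed (von der Malsburg, 1973; Stent, 1973; Oja, 1982; Turrigiano et al., 1998). One would therefore like to know whether the postulates are necessary for selectivity.

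BCM regarded their equation as one of many possible solutions. They also named the property that distinguishes it: the final tuning should not depend on the geometry of the patterns. They asserted that no scheme of competition between afferents has this property, and supported the assertion by analyzing one model.

We take independence of geometry as the hypothesis and the rule as the unknown. For a linear neuron whose smooth rule remembers one average of its output, we show that all three postulates follow, in the sense and on the range given in Theorem 1. The rule is not assumed to be Hebbian, local, polynomial or derived from an objective function.

Section II fixes the hypothesis, and section III describes the rules considered and earlier work. Section IV states the converse theorems, and section V treats competition between afferents. The longer proofs are in Appendices A–D.

## II. PRELIMINARY REMARKS AND DEFINITIONS

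### Notation

The neuron has $N\ge6$ synapses with weights $m\in\mathbb R^N$. Its response to an input $d$ is $c=m\cdot d$. Inputs lie in a set $\Omega$, which is either $\mathbb R^N$ (rates measured from the spontaneous level, as in BCM) or the open positive orthant.

An *environment* consists of linearly independent patterns $d^1,\dots,d^K\in\Omega$, with $2\le K\le N$, and probabilities $p_k>0$ of sum 1. We write $D$ for the matrix with rows $d^k$, and $c_k=m\cdot d^k$.

A *rule* is a pair of $C^3$ maps $F(m,d,\theta)\in\mathbb R^N$ and $h(c)\in\mathbb R^r$. The first is the change of the weights. The second specifies the $r$ running averages $\theta=E[h(c)]$ that the cell keeps. By shifting $\theta$ we take $h(0)=0$. As is usual for slow learning, we study the averaged equation

$$\dot m=X(m)=\sum_k p_k\,F\Big(m,\;d^k,\;\sum_l p_l\,h(c_l)\Big).\tag{1}$$

### Selectivity

A state is *maximally selective* if one response is positive and all the others are zero. We call a rule *geometry-free* on $\Omega$ if it has the following two properties.

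**(S1)** There is a continuous function $\gamma:(0,1)\to(0,\infty)$ such that, in every environment and for every $k$, each state with response $\gamma(p_k)$ to $d^k$ and zero to the other patterns is a fixed point of (1). The Jacobian there has $K$ eigenvalues of negative real part.

**(S2)** In no environment does a nonempty open set of initial states converge to fixed points with positive responses to two or more patterns.

The other $N-K$ eigenvalues in (S1) are necessarily zero, since changes of $m$ orthogonal to the patterns alter no response. Condition (S2) holds in particular if almost every trajectory becomes maximally selective. We write

$$\theta_p=p\,h(\gamma(p))$$

for the value of the averages in a selective state.

Condition (S1) makes the height of the tuning curve independent of the geometry. For an important class of rules this part is automatic. Call a rule *local* if $F_j=f(m_j,d_j,c,\theta)$, with the same $f$ at all synapses.

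**Proposition.** *Let a local rule have real analytic $f$ and $h$. Suppose that one environment with $K=N$ has a maximally selective fixed point with invertible Jacobian, whose continuation stays maximally selective under all small changes of the patterns. Then its height does not change. Moreover, every state with that tuning curve is fixed, in every environment with the same probabilities.*

## III. RULES OF SYNAPTIC MODIFICATION

Apart from a small decay term, the BCM rule is

$$F=\phi(c,\theta)\,d,\qquad \operatorname{sign}\phi=\operatorname{sign}\big(c-\theta_M(\theta)\big)\quad\text{for }c>0.\tag{2}$$

Here $\phi(0,\theta)=0$, $\theta=E[c]$, and $\theta_M$ is superlinear. A version with a fixed threshold is due to Cooper et al. (1979). Intrator and Cooper (1992) took $\phi=c(c-\theta)$ with $\theta=E[c^2]$. They found an objective function and identified the stable states for linearly independent patterns (see also Castellani et al., 1999; Lawlor and Zucker, 2014). Udeigwe et al. (2017) studied the effect of a lagging threshold.

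Rules of this kind have also been derived from chosen objectives, such as information transmission (Toyoizumi et al., 2005). The work closest in aim to ours is that of Brito and Gerstner (2021). They obtain BCM-like rules from objectives invariant under input correlations, and show that heterosynaptic depression of Oja's type lacks this invariance. Blais et al. (1999) compare homosynaptic and heterosynaptic rules under monocular deprivation. Baldi and Sadowski (2016) survey polynomial local rules, and characterize the simple Hebb rule in Hopfield networks by a symmetry.

We know of no earlier derivation of (2) from stability requirements on an arbitrary rule. The general idea that robustness dictates structure is familiar in control theory (Francis and Wonham, 1976).

Our class of rules allows each synapse to see all other inputs and weights. It thus includes smooth forms of normalization, heterosynaptic depression and synaptic scaling. A rule is *symmetric* if permuting the synapses permutes $F$ accordingly. Local rules are symmetric.

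One ambiguity is unavoidable. When $r=1$, a term $(1-h(c)/\theta)\,u(m,\theta)$ has zero mean and leaves (1) unchanged. We remove it by passing, for $\theta>0$, to the *reduced rule*

$$F^\circ(m,d,\theta)=F(m,d,\theta)-\Big(1-\frac{h(c)}{\theta}\Big)F(m,0,\theta).\tag{3}$$

If the synapses do not change in the absence of input, then $F^\circ=F$.

## IV. MATHEMATICAL RESULTS

The averages cannot distinguish one stimulus from several that evoke the same response and have the same total probability. This has the following consequence.

**Lemma 1 (ties).** *Assume (S1). If $a,b\in\Omega$, $m\cdot a=\gamma(p)$ and $m\cdot b=0$, then*

$$pF(m,a,\theta_p)+(1-p)F(m,b,\theta_p)=0.\tag{4}$$

*Hence a state is fixed if it responds with $\gamma(p)$ to a set of patterns of total probability $p<1$ and with zero to the rest.*

We use ties as barriers. Fix $m$ and $p$, and write $\gamma=\gamma(p)$. Call $v$ *admissible* if $m$ and $v$ are linearly independent and $\Omega$ meets $m^\perp\cap v^\perp$. The admissible vectors form an open set.

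For admissible $v$ we can choose in $\Omega$ a basis $d^1,\dots,d^{N-1}$ of $v^\perp$ with responses $(\gamma,0,\dots,0)$. With $p_1=p$, this is a *base environment*. The line $m+\mathbb Rv$ consists of its fixed points. By (S1), the Jacobian $J$ at $m$ has a simple zero eigenvalue. Define $\ell$ by

$$\ell^TJ=0,\qquad \ell\cdot v=1 .$$

Now add a pattern $d$ with small probability $\delta$, multiplying the other probabilities by $1-\delta$. The derivative of $X(m)$ with respect to $\delta$ at zero is

$$\Delta(d)=F(m,d,\theta_p)+B\,\big(h(c)-\theta_p\big),\qquad B=\sum_kp_k\,\partial_\theta F(m,d^k,\theta_p).$$

**Lemma 2 (probes).** *For a geometry-free rule, every base environment and every $d\in\Omega$ with $c=m\cdot d\ge0$ satisfy*

$$(c-\gamma)\,(v\cdot d)\;\ell\cdot\Delta(d)\;\ge\;0 .\tag{5}$$

*If in addition $v\cdot d=0$, then $\ell\cdot\Delta(d)=0$.*

The reason is that a rare stimulus whose response moved toward $\gamma$ could never pass the tie. The cell would then respond to two stimuli forever. The remaining necessary conditions come from imposing (5) for all admissible $v$ at once.

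**Theorem 1.** *Let a rule be geometry-free on $\mathbb R^N$, with $r=1$ and $h(c)>0$ for $c>0$. Then $\gamma(p)$ and $\theta_p$ are strictly decreasing in $p$. Thus $\theta_M(\theta_p)=\gamma(p)$ defines a strictly increasing function on the interval $\Theta=\{\theta_p:0<p<1\}$.*

*There is an open set $\Theta'$ of full measure in $\Theta$ such that, for $\theta\in\Theta'$, $m\ne0$ and $c=m\cdot d\ge0$,*

$$F^\circ(m,d,\theta)=\lambda(m,d,\theta)\;c\,\big(c-\theta_M(\theta)\big)\;M(m,\theta)\,d.\tag{6}$$

*Here:*

*(i) The scalar $\lambda$ is nonnegative. It is positive when $d\neq0$ and $c$ equals $0$ or $\theta_M$.*

*(ii) The matrix $M$ is invertible, and $w\cdot Mw>0$ for all $w$ outside one line.*

*(iii) The threshold is differentiable on $\Theta'$ and satisfies*

$$\frac{d}{d\theta}\,h\big(\theta_M(\theta)\big)>\frac{h(\theta_M(\theta))}{\theta}.\tag{7}$$

The factors $\lambda$ and $M$ are a scalar and a matrix learning rate. Apart from them, (6) expresses the first two BCM postulates. Inequality (7) is the third: measured in the units of the average, the threshold is superlinear.

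One might hope to escape the conclusion by allowing only positive inputs, or by keeping several averages that drive separate homeostatic mechanisms. The next theorem covers both possibilities.

**Theorem 2.** *Let a rule with any finite $r$ be geometry-free on either choice of $\Omega$. Fix $p\in(0,1)$, and put $\gamma=\gamma(p)$ and $\theta=\theta_p$.*

*(a) Suppose the rule is symmetric, $m$ has components of both signs, and $m_i=m_j$. Then for all $d\in\Omega$ with $c\ge0$,*

$$(c-\gamma)\,(d_i-d_j)\,(F_i-F_j)\ge0 .\tag{8}$$

*(b) If the rule is local, then for $c\geq0$*

$$f(m_j,d_j,c,\theta)=\mu(m_j)\,\phi(c)\,d_j+g(m_j,c),\tag{9}$$

*where $\mu>0$, $\phi(0)=0$, $\phi'(0)<0$ and $(c-\gamma)\phi(c)\ge0$. These functions may depend on $p$.*

*(c) If the rule is local, then $\partial^2f/\partial d_j\,\partial\theta$, evaluated at $\theta_p$, does not vanish identically for $c\in\{0,\gamma\}$.*

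Part (a) compares two synapses of equal strength. The more active one cannot gain on the other at a response below the preferred response, and cannot lose to it at a response above.

Part (b) makes homosynaptic depression necessary. Part (c) says that this input-specific plasticity must itself depend on past activity. No mechanism that ignores the synapse's own input, such as scaling, can replace that dependence.

For local rules with one average, the remaining term $g$ is also determined.

**Theorem 3.** *Suppose the rule in Theorem 1 is local. Then for $\theta\in\Theta'$, $m\ne0$ and $c\ge0$,*

$$F_j^\circ=\phi(c,\theta)\,\big[\mu(m_j,\theta)\,d_j+\rho(m_j,\theta)\,c\big].\tag{10}$$

*Here $\mu>0$, $(c-\theta_M)\phi\ge0$, and $\phi$ has simple zeros at $0$ and $\theta_M$. If $f$ does not depend on $m_j$, then*

$$F_j^\circ=\phi(c,\theta)\,d_j .$$

*In either case $h'(0)=0$.*

Thus a local rule independent of the weights has the BCM form on this range. When dependence on the weights is allowed, the only possible heterosynaptic term carries the same factor $\phi$.

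The last assertion concerns what the cell averages. No local rule whose sole memory is $E[c]$ is geometry-free on $\mathbb R^N$. This agrees with the cycles that BCM report for their rule at negative overlaps. A change of the kind made by Intrator and Cooper was therefore needed.

The conditions cannot be strengthened much, because strict forms of them suffice. The following extends the stability calculation of Intrator and Cooper.

**Theorem 4.** *Let $r=1$, $h'(0)=0$, and $h(c)>0$ for $c\neq0$. Suppose that for all $m$, all $d$ and all $\theta>0$,*

$$F=\lambda(c,\theta)\,c\,(c-\theta_M(\theta))\,M(m,\theta)\,d,$$

*with $C^1$ factors, $\lambda>0$, $\theta_M>0$, and $w\cdot Mw>0$ for $w\ne0$. Suppose also that $\gamma=\theta_M(ph(\gamma))$ has a continuous positive solution $\gamma(p)$ on $(0,1)$, with (7) holding at each $\theta_p$. Then the rule is geometry-free on $\mathbb R^N$.*

For example, the Intrator–Cooper rule has $\gamma(p)=1/p$. Taking $M=I+mm^T$ in it gives a local rule with $\rho(m_j)=m_j$, so the second term of (10) does occur.

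## V. COMPETITION BETWEEN AFFERENTS

The failure of spatial competition can be proved without (S1) or (S2), and without any limit on the cell's memory. Call a scheme *spatial* if

$$\dot m_j=f\big(m_j,d_j(t),z(t)\big),$$

where $f$ is nondecreasing in $d_j$ and locally Lipschitz in $m_j$, uniformly on bounded time intervals. The signal $z(t)$ is common to all synapses and may depend on anything.

Such a scheme never treats an active fiber worse than a less active one of equal strength. This covers Stent's principle, von der Malsburg's rule in continuous time, and Hebbian rules with a nonnegative postsynaptic factor under subtractive or multiplicative normalization.

**Theorem 5.** *Let $K$ be even, $4\le K\le N$, and $0<\epsilon<1$. For every initial state there are $K$ positive, linearly independent patterns, within $\epsilon$ of one another, with the following property. Under any spatial scheme and any schedule of presentation, at all times, at least half of the linear responses satisfy*

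$$|c_k|\ge(1-\epsilon)\max_l|c_l|.$$

*Proof.* Number the fibers so that $m(0)$ lies in the cone $C$ of nondecreasing vectors. If all patterns lie in $C$, then so does $m(t)$, by the comparison principle for scalar differential equations.

Put $a_j=1+\eta j$ and $b_j=1+2\eta j$, with $\eta>0$ small. If $m\in C$ is orthogonal to both $a$ and $b$, then $\sum m_j=\sum jm_j=0$. Hence

$$\sum_{i<j}(j-i)(m_j-m_i)=N\sum_jjm_j-\sum_jj\,\sum_jm_j=0 .$$

All terms on the left are nonnegative, so $m$ is constant and therefore zero. By compactness there is $\kappa>0$ with $\max(|m\cdot a|,|m\cdot b|)\ge\kappa|m|$ on $C$.

Both $a$ and $b$ are positive and interior to $C$. Choose linearly independent positive patterns in $C$, half within $\kappa\epsilon/4$ of $a$ and half within $\kappa\epsilon/4$ of $b$, and all within $\epsilon$ of one another. Then $\max_l|c_l|\ge\kappa|m|/2$, while responses in the same half differ by at most $\kappa\epsilon|m|/2$. ∎

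With equal probabilities, the BCM selectivity index of $|c|$, namely one minus the ratio of mean to maximum, never exceeds $(1+\epsilon)/2$. The best possible value is $1-1/K$.

## VI. DISCUSSION

For the rules of Theorem 1, each feature of the BCM theory can be traced to a particular demand.

1. Linearity in the input is needed because a rare stimulus may lie in any direction.
2. The sign must change at the preferred response, or a second stimulus is trapped on its way to a tie.
3. The threshold must outrun the activity, because the slope that breaks ties would otherwise destabilize the preferred response.
4. For local rules the average must ignore weak responses to first order, or some geometry stabilizes a three-way tie.

The results have definite limits. The converse theorems concern exact selectivity, unbounded weights and averaged dynamics, and their proofs use patterns of small probability. They leave the rule undetermined at negative responses and at values of the averages that no selective state attains. They give weak inequalities where Theorem 4 assumes strict ones.

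A smooth, strictly increasing output nonlinearity that fixes zero can be absorbed into $F$ and $h$, but a hard firing threshold cannot. Rules with a separate memory at each synapse are also outside our class. Whether a similar uniqueness holds in these two cases remains open.

## Appendix A: Ties and Probes

We use Fenichel's theorem (Fenichel, 1979, Theorem 9.1) in the following form. Let $X_\delta$ be a $C^3$ family of vector fields on $\mathbb R^N$. Let $S$ be a bounded, convex, relatively open part of an affine subspace of fixed points of $X_0$. Assume that on the closure of $S$ the Jacobian has $N-\dim S$ eigenvalues of negative real part.

Then for small $\delta$ there is a locally invariant graph $S_\delta$ over $S$, jointly $C^1$ in the point and in $\delta$, with $S_0=S$. It has two properties.

**(F1)** Each compact subset of $S$ has a neighborhood, independent of $\delta$, in which all fixed points of $X_\delta$ lie on $S_\delta$.

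**(F2)** Suppose the trajectories from a relatively open set $O\subset S_\delta$ remain in a compact part of $S_\delta$. Then the stable fibers through $O$ form an open subset of $\mathbb R^N$, and each trajectory from this subset is asymptotic to one from $O$.

**Proof of Lemma 1.** If $b\ne0$, then $a$ and $b$ are independent, and (4) is (S1) for the environment $\{a,b\}$. The case $b=0$ follows by continuity. In a tied state the averages equal $\theta_p$. Averaging (4) over the active patterns $a$ and the silent patterns $b$ gives $X=0$. ∎

**Proof of Lemma 2.** Suppose that the left side of (5) is negative for some $d$ with $c>0$. Reversing both $v$ and $\ell$ if necessary, we may assume

$$t^*=\frac{\gamma-c}{v\cdot d}>0.$$

Then $\ell\cdot\Delta(d)>0$. Since $v\cdot d\ne0$, adding $d$ with probability $\delta$ gives an environment. Let $X_\delta$ be its vector field.

Take $S=\{m+tv:-\eta<t<t^*+\eta\}$. For small $\eta$, the responses to $d^1$ and to $d$ are positive on its closure. By (S1), Fenichel's theorem applies.

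Parametrize $S_\delta$ as $m+tv+\zeta(t,\delta)$, with $\zeta(t,0)=0$, and write the flow on it as $\dot t=q_\delta(t)$. At $t=0$, invariance gives

$$q_\delta(0)\,\big(v+o(1)\big)=J\zeta(0,\delta)+\delta\,\Delta(d)+O(\delta^2).$$

Applying $\ell$ shows that $q_\delta(0)>0$ for small $\delta>0$.

Consider the state with response $\gamma((1-\delta)p+\delta)$ to $d^1$ and $d$, and zero to the other patterns. It is fixed by Lemma 1, and it tends to $m+t^*v$ as $\delta\to0$. By (F1), $q_\delta$ has a zero near $t^*$.

All trajectories on $S_\delta$ that start near $t=0$ therefore converge to the first positive zero of $q_\delta$. At that point two responses are positive. By (F2), this contradicts (S2). Hence (5) holds for $c>0$, and for $c=0$ by continuity.

Finally let $v\cdot d=0$, with $c>0$ and $c\neq\gamma$. Choose $w\perp m$ with $v\cdot w\ne0$. Applying (5) to $d\pm\epsilon w$ and letting $\epsilon\to0$ gives $\ell\cdot\Delta(d)=0$. The cases $c=0$ and $c=\gamma$ follow by continuity within $v^\perp$. ∎

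**Proof of the Proposition.** Let $d^1$ be the preferred pattern. Write the continued fixed point as $\gamma u$, where $u=D^{-1}e_1$, and let $x_j$ be the $j$-th column of $D$. The $j$-th fixed point equation has the form

$$R(\gamma;u_j,x_j)=0,$$

with one analytic function $R$ for all $j$.

Take $D$ near the given matrix, with no $u_l$ equal to zero. Since $Ju\ne0$, we have $\partial_\gamma R\neq0$ for some index $j$. For an index $i\ne j$, vary $(u_i,x_i)$ freely by small amounts, and restore $\sum_lu_lx_l=e_1$ by changing a third column. Equation $j$ is unchanged, so its simple root $\gamma$ is unchanged.

Thus $R(\gamma;\cdot,\cdot)$ vanishes on an open set, and hence identically. Letting $D$ tend to the given matrix gives the same identity at the original height. Local uniqueness of the continuation completes the proof. ∎

## Appendix B: Proof of Theorem 1

**Step 1. The average varies with $p$.** Apply the implicit function theorem to the selective fixed point of an environment with $K=N$. It shows that $\gamma$, and hence $\theta_p>0$, is $C^3$ in $p$.

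Since $h(\gamma(p))/\theta_p=1/p$, equations (3) and (4) give, for $m\ne0$,

$$F^\circ(m,d,\theta_p)=0\quad\text{if } m\cdot d\in\{0,\gamma(p)\}.\tag{B1}$$

Suppose that $\theta_p$ had a constant value $\theta$ on an open interval $P$. Then $h(\gamma(p))=\theta/p$ there, so $\gamma$ is injective on $P$. Take a base environment with $p\in P$. Add, with small probability $\delta$, a pattern $d$ such that $m\cdot d=\gamma(p)$ and $v\cdot d\ne0$.

For $p''$ near $p$, define $p'\in P$ by

$$\frac{(1-\delta)p}{p'}+\frac{\delta}{p''}=1.$$

The state with responses $\gamma(p')$ to $d^1$, $\gamma(p'')$ to $d$, and zero to the rest has average $\theta$. By (B1) it is fixed. These states form an arc near $m$, which lies on $S_\delta$ by (F1). By (F2) the arc attracts an open set, contrary to (S2).

Call $p$ *regular* if $d\theta_p/dp\ne0$. We have shown that regular $p$ form a dense open set.

**Step 2. Factoring the rule.** Fix a regular $p$, and define $\theta_M$ locally by $\theta_M(\theta_p)=\gamma(p)$. For $m\ne0$, (B1) says that $F^\circ$ vanishes on the disjoint smooth hypersurfaces $c=0$ and $c=\theta_M(\theta)$. Hence

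$$F^\circ=c\,(c-\theta_M(\theta))\,G(m,d,\theta),$$

with $G$ of class $C^2$. Fix $m\neq0$ and $\theta=\theta_p$, and write $G(d)$.

Suppose the responses are $\gamma$ on a set $A$ of patterns of total probability $p$, and zero elsewhere. With $\xi=Dy$, the Jacobian is

$$Jy=\gamma\sum_{k\in A}p_k\Big(\xi_k-\theta_M'\sum_lp_lh'(c_l)\xi_l\Big)G(d^k)-\gamma\sum_{k\notin A}p_k\xi_k\,G(d^k).\tag{B2}$$

For $A=\{1\}$ this reads

$$J=-\gamma\,\big[\,p_1G(d^1),\dots,p_KG(d^K)\,\big]\,T\,D,\tag{B3}$$

where $T$ is triangular with diagonal $(\sigma,1,\dots,1)$ and

$$\sigma=p\,h'(\gamma)\,\theta_M'-1.$$

By (S1), $J$ has rank $K$. So the vectors $G(d^k)$ are linearly independent and span its range.

The vector $\Delta$ depends only on the averaged fields, so it may be computed from $F^\circ$. Then $B=-p\gamma\theta_M'G(d^1)$, which lies in the range of $J$. Thus $\ell\cdot B=0$.

Choose a base environment for each line $\mathbb Rv\ne\mathbb Rm$, and call the resulting vector $\ell_v$. Divide (5) by $c(c-\gamma)^2$ and extend by continuity. For all $d$ with $c\ge0$, Lemma 2 gives

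$$(v\cdot d)\;\ell_v\cdot G(d)\ge0,\qquad \ell_v\cdot G(d)=0\ \text{ if } v\cdot d=0.\tag{B4}$$

**Step 3. The direction of $\ell_v$ depends linearly on $v$.** We use the fundamental theorem of projective geometry in the form given by Faure (2002). Let a map send the lines through the origin of a real vector space of dimension at least 3 to those of another. If it preserves linear independence and takes coplanar triples to coplanar triples, then it is induced by an injective linear map.

Fix $a$ with $m\cdot a=\gamma$, and let $v_2,\dots,v_N$ be any basis of $a^\perp$. The basis dual to $(m/\gamma,v_2,\dots,v_N)$ has the form $(a,d^2,\dots,d^N)$, with responses $(\gamma,0,\dots,0)$. By Step 2, $G(a),G(d^2),\dots,G(d^N)$ is a basis of $\mathbb R^N$.

By (B4), $\ell_{v_k}$ annihilates every member of this basis except $G(d^k)$. So the vectors $\ell_{v_k}$ are independent. If $v\in\operatorname{span}(v_2,v_3)$, then $\ell_v$ annihilates $G(a),G(d^4),\dots,G(d^N)$, and so lies in $\operatorname{span}(\ell_{v_2},\ell_{v_3})$. The theorem gives an injective linear map $L_a$ on $a^\perp$ with $\ell_v\parallel L_av$.

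Two injective linear maps with parallel values are proportional. Take distinct $a,a'$ with response $\gamma$, and rescale $L_{a'}$ to agree with $L_a$ on $a^\perp\cap a'^\perp$. Together they define a linear map $L$ on $\mathbb R^N$.

Given $v\notin\mathbb Rm$, choose $e\perp v$ with response $\gamma$ and outside $\operatorname{span}(a,a')$. The map $L_e$ is a multiple of $L$ on $e^\perp\cap a^\perp$, and also on $e^\perp\cap a'^\perp$. These subspaces intersect nontrivially, so the two multiples agree. They also span $e^\perp$. Therefore

$$0\ne Lv\parallel\ell_v\qquad\text{for every } v\notin\mathbb Rm.$$

**Step 4. The product form.** Since $\ell_v\cdot v=1$, the function $v\cdot Lv$ has no zero on the connected set $\mathbb R^N\setminus\mathbb Rm$. Choose the sign of $L$ to make it positive. Then $\ell_v$ is a positive multiple of $Lv$, and (B4) gives

$$(v\cdot d)\,\big(v\cdot L^TG(d)\big)\ge0\quad\text{for all }v .$$

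Two nonzero linear forms with nonnegative product are positive multiples of each other. So for $d\ne0$ with $c\ge0$,

$$L^TG(d)=\lambda(d)\,d,\qquad\lambda(d)\ge0.$$

The kernel of $L$ is contained in $\mathbb Rm$. If $Lm=0$, the inner product of the last identity with $m$ gives $\lambda c=0$. Then $L^TG=0$ for $c>0$, and by continuity for $c=0$. These values of $G$ span $\mathbb R^N$, so $L=0$, which is false.

Thus $L$ is invertible, and (6) holds with $M=(L^T)^{-1}$. Assertion (i) follows because the vectors in (B3) are nonzero. For $w=L^Tv$ we have $w\cdot Mw=v\cdot Lv$, which gives (ii).

**Step 5. The sliding threshold.** The matrix $M$ is invertible and has no negative eigenvalue, so $\det M>0$. For $K=N$, stability and (B3) give

$$0<\det(-J)=\sigma\,\gamma^N\det M\,(\det D)^2\prod_kp_k\lambda(d^k).$$

Hence $\sigma>0$. This is (7), since $1/p=h(\gamma)/\theta_p$.

Differentiating $\theta_p=p\,h(\theta_M(\theta_p))$ gives

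$$\frac{d\theta_p}{dp}=-\frac{h(\gamma)}{\sigma}<0.$$

Regular $p$ are dense, so $\theta_p$ is strictly decreasing on $(0,1)$. Consequently $h(\gamma(p))=\theta_p/p$ is strictly decreasing and tends to infinity as $p\to0$. So $\gamma$ is continuous, injective and unbounded near zero, and it is therefore strictly decreasing.

Let $\Theta'$ be the image of the regular $p$. It is open, and it has full measure in $\Theta$ by Sard's theorem. ∎

## Appendix C: Proof of Theorem 2

**(a)** Let $i\neq j$, let $\pi$ exchange coordinates $i$ and $j$, and put $v=e_i-e_j$. Since $m$ has both signs, there is $b\in\Omega\cap m^\perp$. The vector $b+\pi b$ shows that $v$ is admissible.

The state and all base patterns are fixed by $\pi$. So $J$ commutes with $\pi$, and $\pi B=B$. As $v$ spans the $-1$ eigenspace of $\pi$, we get $\ell=v/2$ and $\ell\cdot B=0$. Now (5) is (8).

**(b)** Write $f(x,s,c)$, suppressing $\theta$. We use the states

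$$m=(x,x,y,y,1,-1,0,\dots,0).$$

Whatever the first four inputs are, the fifth and sixth can be chosen to give any desired response while keeping $d\in\Omega$. In particular, the vectors $v$ used below are admissible.

*Linearity.* Take $y=x$, $v=(1,1,-1,-1,0,\dots,0)$ and $d=(s,t,s,t,\dots)$, with $c\geq0$. Moving $d$ along $e_1-e_2$ or $e_3-e_4$ preserves both $c$ and the condition $v\cdot d=0$. Differentiating $\ell\cdot\Delta(d)=0$ in these directions gives

$$\ell_1f_s(x,s,c)=\ell_2f_s(x,t,c),\qquad \ell_3f_s(x,s,c)=\ell_4f_s(x,t,c)$$

for all allowed $s$ and $t$. Some $\ell_i$ with $i\le4$ is nonzero, so $f_s$ does not depend on $s$. Thus

$$f=\alpha(x,c)\,s+g(x,c).$$

*Separation.* Take any $x,y$, with $v=(1,-1,1,-1,0,\dots,0)$ and $d=(1,1,1,1,\dots)$. Differentiating along $(1,-1,-1,1,0,\dots,0)$ gives

$$(\ell_1-\ell_2)\,\alpha(x,c)=(\ell_3-\ell_4)\,\alpha(y,c).$$

The two coefficients do not depend on $c$, and their sum is 1. So any two of the functions $\alpha(x,\cdot)$ are linearly dependent.

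*Signs.* Part (a) gives $(c-\gamma)\alpha\ge0$. Equation (4) gives

$$p\,f(x,s,\gamma)+(1-p)\,f(x,t,0)=0$$

identically. Hence $\alpha(x,0)=0$.

Differentiating this identity in $x$ shows that the explicit dependence on the weights contributes nothing to the Jacobian at a selective state. Therefore

$$J=\sum_kp_k\,Y_k\,(d^k)^T,\qquad (Y_k)_j=f_c(m_j,d^k_j,c_k)+\big(Bh'(c_k)\big)_j.\tag{C1}$$

By (S1), the vectors $Y_k$ are independent and span the range of $J$.

Take $K=3$, with silent patterns $d^2$ and $d^3=d^2+\epsilon(e_1-e_2)$. Then

$$Y_3-Y_2=\epsilon\,\alpha_c(x,0)\,(e_1-e_2).$$

So $\alpha_c(x,0)\ne0$, and by the sign condition it is negative. The functions $\alpha(x,\cdot)$ are therefore positive multiples of one function $\phi$. This proves (b).

**(c)** Suppose the mixed derivative vanishes for $c\in\{0,\gamma\}$. Fix $m$ with components of both signs. Then $B$ is the same in all environments in which $m$ has responses $(\gamma,0,\dots,0)$ and $p_1=p$.

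Put $U=\operatorname{diag}\mu(m_j)$. By (9) and (C1), there is a fixed vector function $\beta$ such that

$$\Delta(d)=\phi(c)\,Ud+\beta(c),\qquad Y_k=\phi'(c_k)\,Ud^k+\beta'(c_k).$$

Take $K=2$, $d^1=a+tb$ and $d^2=b$, where $a$ and $b\ne0$ have responses $\gamma$ and $0$. As $t\to\infty$,

$$\operatorname{tr}J=p\,\phi'(\gamma)\,t^2\,b\cdot Ub+O(t).$$

Stability gives $\phi'(\gamma)\le0$, and (b) gives $\phi'(\gamma)\ge0$. So $Y_1$ is always the same nonzero vector $u=\beta'(\gamma)$, and every $\ell$ is orthogonal to $u$.

Fix $c>0$ with $\phi(c)\ne0$. On inputs with this response, $\Delta(d)=Ad$, where

$$A=\phi(c)\,U+\beta(c)\,m^T/c.$$

Such inputs in $\Omega\cap v^\perp$ span $v^\perp$, so Lemma 2 gives $A^T\ell\in\mathbb Rv$. Choose an admissible $v$ outside the proper subspace $A^T(u^\perp)$. Then $A^T\ell=0$, and so $U\ell\in\mathbb Rm$.

It follows that $\ell\cdot Y_k=\ell\cdot\beta'(0)$ for every silent pattern, in any of these environments. This number is zero, because $\ell$ annihilates the range of its own Jacobian. Hence $\ell$ annihilates all the $Y_k$ of an environment with $K=N$, contrary to (S1). ∎

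## Appendix D: Proofs of Theorems 3 and 4

**Theorem 3, form of the rule.** Fix $\theta\in\Theta'$ and $m\neq0$. The reduced rule is local and has the form (9), with a modified $g$. Write (6) as $F^\circ=\psi(d)\,Md$.

On each hyperplane $m\cdot d=c>0$, the vector $\psi(d)\,d=M^{-1}F^\circ$ is affine in $d$. Its inner product with $m$ shows that $\psi$ is affine there. Then $\psi(d)\,d$ can be affine only if $\psi$ is constant on the hyperplane. Write $\psi=\psi(c)$.

Comparing linear parts gives

$$\psi(c)\,Mw=\phi(c)\,Uw\qquad\text{for } w\perp m.$$

So $\psi$ is a positive multiple of $\phi$, and we absorb the multiple into $M$. Then $M=U+\rho\,m^T$ for some vector $\rho$, and $g(m_j,c)=\rho_j\,c\,\phi(c)$. Thus $\rho_j$ depends only on $m_j$, which proves (10). The zeros of $\phi$ are simple by Theorem 1(i).

If $f$ does not depend on the weight, we may take $\mu=1$ and $\rho$ constant. Then $\det M=1+\rho\sum_jm_j$ is nonzero for all $m\neq0$, so $\rho=0$.

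**Theorem 3, the condition $h'(0)=0$.** We use a theorem of Fisher and Fuller (1958). If a real matrix has positive leading principal minors, then multiplication by a suitable positive diagonal matrix gives it positive real eigenvalues. The change of basis below is an instance of a phenomenon studied by Ballantine (1968).

Suppose $h'(0)\ne0$. Take a regular $p$ and $m=(1,\dots,1)$. Consider four patterns with responses $c^*=(\gamma,\gamma,\gamma,0)$ and probabilities $(p/3,p/3,p/3,1-p)$. Since $G(d)=\lambda(c)Md$, formula (B2) gives $J=-MD^TQD$, where $Q$ does not depend on the patterns.

Write $\bar\xi$ for the mean of $\xi_1,\xi_2,\xi_3$. The bilinear form of $Q$ is

$$\begin{aligned}\gamma^{-1}\,\xi'\cdot Q\xi={}&\lambda(\gamma)\,p\,\Big[\sigma\bar\xi'\bar\xi+(1-p)\,\theta_M'\,h'(0)\,\bar\xi'\xi_4-\tfrac13\sum_{k\le3}(\xi_k'-\bar\xi')(\xi_k-\bar\xi)\Big]\\&+\lambda(0)(1-p)\,\xi_4'\xi_4 .\end{aligned}$$

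Here $\sigma>0$, and hence $\theta_M'\ne0$. Rescaling and completing the square give a basis $e_1,\dots,e_4$ in which this form has the matrix

$$\begin{pmatrix}1&\omega\\-\omega&1-\omega^2\end{pmatrix}\oplus\begin{pmatrix}-1&0\\0&-1\end{pmatrix},\qquad\omega\ne0 .$$

Pass to the basis $e_1+\sqrt{1-\eta}\,e_3,\ e_2+\sqrt2\,e_4,\ e_3,\ e_4$. The leading principal minors become

$$\eta,\qquad\omega^2-\eta(1+\omega^2),\qquad1,\qquad1.$$

All are positive for small $\eta>0$.

Let $R$ be the matrix of this basis in the original coordinates. Choose a positive diagonal $E$ such that $ER^TQR$ has positive eigenvalues. Then $W=RER^T$ is symmetric and positive definite, and $WQ$ has positive eigenvalues.

For our choice of $m$ we have $M=\mu I+\rho\,mm^T$, with scalars $\mu>0$ and $\rho$. Choose a $4\times N$ matrix $D_0$ with $D_0m=0$ and $\mu D_0D_0^T=W$. Put

$$D=tD_0+c^*m^T/N.$$

Then $Dm=c^*$ and $DMD^T=t^2W+O(1)$. For large $t$ the patterns are independent, and $J$ has four eigenvalues of negative real part.

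By Lemma 1, the states with responses $c^*$ form an affine space of fixed points of dimension $N-4$. By (F2) with $\delta=0$, those near $m$ attract an open set. This contradicts (S2). ∎

**Theorem 4.** If some response is positive, then $\theta>0$. Since $MD^T$ is injective, such a state is fixed exactly when every response is $0$ or $\theta_M$.

Let $A$ be the set of active patterns at such a fixed point. The Jacobian is $MD^THD$, and $H$ is symmetric because $h'(0)=0$. For some positive constants $\epsilon_1,\epsilon_2$,

$$\xi\cdot H\xi=\epsilon_1\Big[\sum_{k\in A}p_k\xi_k^2-h'(\theta_M)\,\theta_M'\Big(\sum_{k\in A}p_k\xi_k\Big)^2\Big]-\epsilon_2\sum_{k\notin A}p_k\xi_k^2 .$$

At the states in (S1), this form is negative definite by (7). If $|A|\ge2$, it is positive on any nonzero $\xi$ supported in $A$ with $\sum p_k\xi_k=0$.

The nonzero eigenvalues of the Jacobian are those of $WH$, where $W=DMD^T$ has positive definite symmetric part. Along $\dot\xi=WH\xi$, for some $\kappa>0$,

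$$\frac{d}{dt}\,\xi\cdot H\xi=2\,(H\xi)\cdot W(H\xi)\ge\kappa\,|\xi\cdot H\xi|.$$

In the first case all solutions decay exponentially, which proves (S1). In the second some solution grows exponentially, so there is an eigenvalue of positive real part.

A trajectory converging to a fixed point of the second kind eventually lies in a local center-stable manifold, which has positive codimension. Countably many such manifolds suffice, and their preimages under the flow at integer times have measure zero (cf. Panageas and Piliouras, 2017). This proves (S2). ∎
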